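\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Critical horizons and Pareto exponents for zero-sum stochastic linear quadratic differential games with Markovian regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
This paper studies homogeneous zero-sum stochastic linear quadratic (SLQ) games, with coefficients depending only on a finite Markov chain, at the horizon where the constrained coupled differential Riccati equations (CDREs) cease to be solvable. Let $d$ be the number of jumps the chain needs to reach a regime whose feedback gain is not square integrable. For almost every terminal weight, the feedback equilibrium survives when $d\ge3$, against all deviations that produce square integrable controls. The number $3$ is optimal. If the diffusion is uncontrolled or the state is scalar, then for almost every terminal weight at most one regime is singular, and the singularity is a simple pole of rank one or a square-root fold. In these two cases, for $d\geq1$ and initial states outside a hyperplane, the terminal state has an exact Pareto tail, with exponent $d$ and $(1+\sqrt{1+16d})/2$ respectively. Examples realize all these exponents.

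\section{Introduction}
\subsection{Basic notation and problem formulation}
Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent irreducible Markov chain on a set $\mathcal S$ of $L$ regimes, with constant generator $\pi=(\pi_{ij})$. Their augmented filtration is $\mathbb F=\{\mathcal F_t\}$. Consider the state equation
\begin{equation}\label{state}
dX=[A(\alpha)X+B(\alpha)u]dt+[C(\alpha)X+D(\alpha)u]dW,\qquad X(0)=x\in\mathbb R^n,\quad\alpha(0)=i,
\end{equation}
and the functional
\begin{equation}\label{cost}
J(x,i;u)=\E\Big\{\int_0^T\big[\ip{Q(\alpha)X}{X}+2\ip{S(\alpha)X}{u}+\ip{R(\alpha)u}{u}\big]dt+\ip{G(\alpha(T))X(T)}{X(T)}\Big\},
\end{equation}
where $Q,R,G$ are symmetric. The control $u=(u_1,u_2)$ belongs to $\mathcal U=L^2_{\mathbb F}(0,T;\mathbb R^{m_1+m_2})$. Player 1 minimizes \eqref{cost} through $u_1$, and Player 2 maximizes it through $u_2$. Matrices are split into blocks accordingly. We allow $m_2=0$, which is the SLQ control problem.

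Let $\mathcal D$ be the space of families $H=(H(j))_{j\in\mathcal S}$ of symmetric $n\times n$ matrices, ordered componentwise, and write $I$ also for $(I,\dots,I)$. For $H\in\mathcal D$ put
\begin{align*}
\mathcal M(H,j)&=H(j)A(j)+A(j)^\top H(j)+C(j)^\top H(j)C(j)+Q(j)+\textstyle\sum_k\pi_{jk}H(k),\\
\cL(H,j)&=H(j)B(j)+C(j)^\top H(j)D(j)+S(j)^\top,\qquad \cN(H,j)=R(j)+D(j)^\top H(j)D(j).
\end{align*}
On the open convex set
$$\cO=\{H\in\mathcal D:\ \cN_{11}(H,j)>0,\ \cN_{22}(H,j)<0\ \text{ for all }j\}$$
the matrices $\cN$ are invertible. With $F=\mathcal M-\cL\cN^{-1}\cL^\top$, the constrained CDREs and the feedback gain are
\begin{equation}\label{cdre}
\dot P+F(P)=0,\quad P(T)=G,\quad P(t)\in\cO;\qquad \Theta(t,j)=-\cN(P(t),j)^{-1}\cL(P(t),j)^\top .
\end{equation}

Wu, Li and Zhang \cite[Theorems 4.1 and 5.1]{WLZ} showed that a solution on $[0,T]$ yields a closed-loop Nash equilibrium. They constructed such a solution by continuation, under a uniform form of the following convexity-concavity condition.

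\smallskip\noindent{\bf Condition (CC).} $J(0,i;(u_1,0))\ge0\ge J(0,i;(0,u_2))$ for all $u_1$, $u_2$ and $i$.\smallskip

For $G\in\cO$, the \emph{critical horizon} $T^*(G)\in(0,\infty]$ is the supremum of those $T$ for which \eqref{cdre} is solvable on $[0,T]$. We ask: \emph{what happens to the game at the horizon where the continuation stops, and does the answer depend on the initial regime?}

From now on $T=T^*(G)<\infty$. Thus $P$ and $\Theta$ are defined on $(0,T]$, and the game with the shorter horizon $T-h$ is the game on $[h,T]$. Set
$$\Sigma=\{j:\Theta(\cdot,j)\notin L^2(0,T)\},\qquad d(i)=\text{the least number of jumps leading from $i$ to }\Sigma .$$
A jump $j\to k$ is possible when $\pi_{jk}>0$, and $d(i)=\infty$ if $\Sigma=\emptyset$. By \cite[Theorem 4.1]{WLZ}, the game is not closed-loop solvable in the usual sense when $\Sigma\ne\emptyset$. As is customary for singular gains \cite{Bernhard,DS}, we therefore compare only those plays that produce admissible controls.

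\begin{definition}
Write $X^u$ for the solution of \eqref{state}. An \emph{outcome} at $(x,i)$ is a control $\widehat u\in\mathcal U$ with $\widehat u=\Theta(\cdot,\alpha)X^{\widehat u}$. The equilibrium \emph{survives} at $(x,i)$ if there is an outcome $\widehat u$ such that
$$J(x,i;u)\le J(x,i;\widehat u)\le J(x,i;u')$$
for all $u,u'\in\mathcal U$ satisfying $u_1=\Theta_1(\cdot,\alpha)X^u$ and $u_2'=\Theta_2(\cdot,\alpha)X^{u'}$.
\end{definition}

Open-loop saddle points have their usual meaning, with no restriction on deviations.

\subsection{Brief history and contributions of this paper}
For deterministic games, Bernhard \cite{Bernhard} found that a feedback saddle point can survive certain conjugate points; see also Delfour and Dello Sbarba \cite{DS}. Zhang \cite{PZhang} proved, for deterministic games with definite control weights, that finite lower and upper values imply an open-loop saddle point. Sun \cite{Sun} showed that this fails in general for diffusions, and solved the Riccati equation under uniform convexity-concavity. The characterizations of solvability due to Sun and Yong \cite{SY} were extended to regime switching in \cite{ZLX,WLZ}. Wen, Li and Xiong \cite{WLX} allowed gains that are singular at the terminal time, and Chen, Hu and Wu \cite{CHW} used Riccati blow-up times to study eigenvalues of Hamiltonian systems with a Markov chain. To our knowledge, neither the typical form of the singularity of the CDREs nor its effect on the other regimes has been determined.

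Our contributions are as follows. ``Almost every'' refers to Lebesgue measure on $\{G\in\cO:T^*(G)<\infty\}$, with the other coefficients arbitrary and fixed.

(i) For almost every $G$, the equilibrium survives at every $(x,i)$ with $d(i)\ge3$ (Theorem \ref{three}). Under (CC), its outcome is the unique open-loop saddle point. The number $3$ cannot be lowered.

(ii) Suppose $D=0$ or $n=1$. For almost every $G$, either $\Sigma$ is empty, or it consists of one regime, which is a \emph{pole} of rank one ($P\approx\Gamma/t$) or a \emph{fold} ($P-P(0+)$ is of order $\sqrt t$). If $D=0$, only the pole occurs (Theorem \ref{class}). For $n\geq2$ and $D\ne0$ we give only a sufficient condition for a fold.

(iii) Suppose the only singular regime is a pole of rank one or a fold, in the precise sense of Condition (S) below. If $d=d(i)\ge1$ and $x$ lies outside a hyperplane, then
$$\mathbb P(|X(T)|>a)\sim c\,a^{-p^*},\qquad p^*=d\ \text{ (pole)},\qquad p^*=\frac{1+\sqrt{1+16d}}2\ \text{ (fold)}$$
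for the closed-loop state (Theorem \ref{tail}). The exponent depends neither on the sizes of the transition rates nor on the other coefficients. For such $x$, the equilibrium survives exactly when $d\ge3$ for a pole, and $d\ge1$ for a fold (Theorem \ref{exact}). As a consequence, switching alone destroys the equivalence of \cite{PZhang}, even with constant coefficients and $R=\operatorname{diag}(1,-1)$.

Three ideas are borrowed. Gaining an estimate at almost every value of a monotone parameter is Struwe's monotonicity trick \cite{Struwe}. The linearization in Lemma \ref{pole} is classical \cite{Reid}. Pareto tails produced by multiplicative growth over a random time appear in \cite{Reed,BT}, and Tauberian arguments for them in \cite{BT}. In \cite{BT}, as for the stationary switching diffusions of \cite{SaY}, the exponent solves a spectral equation involving the coefficients. Here the horizon is finite and the exponent is combinatorial.

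Section 2 collects preliminary facts. Section 3 describes the CDREs near the critical horizon, and Section 4 computes the tail of the state. Section 5 treats solvability, and Section 6 gives examples.

\section{Preliminaries}
The letters $K$ and $c$ denote positive constants that may change from line to line. We write $\lg t=1+|\log t|$, and $O(\cdot)$ refers to $t\in(0,T]$. Let $\Phi_\sigma$ be the flow of $dH/d\sigma=F(H)$ in $\cO$. Then $T^*$ is its lifespan, which is lower semicontinuous, and $P(t)=\Phi_{T-t}(G)$. With $\hA=A+B\Theta$ and $\hC=C+D\Theta$, the closed-loop system is
\begin{equation}\label{closed}
dX=\hA(t,\alpha)X\,dt+\hC(t,\alpha)X\,dW .
\end{equation}

Take controls $u,u'\in\mathcal U$ with states $X,X'$, whose initial states may differ. Let $\mathcal B$ be the polarization of the random variable in braces in \eqref{cost}, and let $\mathcal B_t$ be the part of its integral over $[0,t]$. For $t>0$ the function $P$ is smooth on $[t,T]$, so the usual completion of squares gives
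\begin{equation}\label{square}
\E[\mathcal B\mid\mathcal F_t]=\mathcal B_t+\ip{P(t,\alpha(t))X(t)}{X'(t)}+\E\Big[\int_t^T\ip{\cN(P,\alpha)(u-\Theta X)}{u'-\Theta X'}ds\,\Big|\,\mathcal F_t\Big].
\end{equation}

\begin{lemma}\label{sens}
Let $G\in\cO$ and $\sigma<T^*(G)$. Let $X,u$ be the equilibrium state and control of the game with horizon $\sigma$, started at $(x,i)$. Then, for $H\in\mathcal D$,
\begin{gather}
\ip{d\Phi_\sigma(G)[H](i)\,x}{x}=\E\ip{H(\alpha(\sigma))X(\sigma)}{X(\sigma)},\label{deriv}\\
|x|^2+|\Phi_\sigma(G)(i)\,x|^2+\E\int_0^\sigma|u|^2dt\le K\,\E|X(\sigma)|^2 .\label{back}
\end{gather}
The constant $K$ is uniform for bounded $\sigma$ and for $G$ in a compact subset of $\cO$.
\end{lemma}
\begin{proof}
In this proof $P(t)=\Phi_{\sigma-t}(G)$. Differentiation gives
\begin{equation}\label{dF}
dF(P)[H](j)=H(j)\hA+\hA^\top H(j)+\hC^\top H(j)\hC+\textstyle\sum_k\pi_{jk}H(k).
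\end{equation}
Hence $\ip{d\Phi_{\sigma-t}(G)[H](\alpha(t))X(t)}{X(t)}$ is a martingale, which proves \eqref{deriv}.

Put $Y=P(t,\alpha)X$, $Z'=CX+Du$ and $Z=P(t,\alpha)Z'$. By It\^o's formula and \eqref{cdre},
$$dY=-(A^\top Y+C^\top Z+QX+S^\top u)dt+Z\,dW+dM,\qquad B^\top Y+D^\top Z+SX+Ru=0,$$
where $M$ is a purely discontinuous martingale. The second identity can be written as
$$\cN(G,\alpha)u=D^\top G(\alpha)(Z'-CX)-B^\top Y-D^\top Z-SX .$$
So $|u|\le K(|X|+|Y|+|Z|+|Z'|)$, with $K$ independent of the size of $P$. We now treat both $X$ and $Y$ as solutions of backward equations. It\^o's formula for $|X|^2+|Y|^2$ and Young's inequality give
$$\E\big(|X(t)|^2+|Y(t)|^2\big)+\frac12\E\int_t^\sigma(|Z|^2+|Z'|^2)ds\le K\E|X(\sigma)|^2+K\E\int_t^\sigma(|X|^2+|Y|^2)ds .$$
Gronwall's inequality yields \eqref{back}.
\end{proof}

We set $\Xi(t)=d\Phi_{T-t}(G)[I]$. By \eqref{deriv}, $\ip{\Xi(t,j)x}{x}=\E|X(T)|^2$ for the solution of \eqref{closed} started from $(x,j)$ at time $t>0$.

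\begin{lemma}\label{hit}
Let $d=d(i)\geq1$. Start from $(x,i)$ at time $h\in[0,T)$, and let $\tau$ be the entrance time of $\alpha$ into $\Sigma$.
\begin{itemize}
\item[(i)] If $d<\infty$, then $\tau-h$ has a density $\varrho(t)=\kappa t^{d-1}+O(t^d)$ with $\kappa>0$.
\item[(ii)] Equation \eqref{closed} has a unique continuous adapted solution. For each $q>0$ it satisfies $\E[|X(\tau\wedge T)|^q\mid\alpha]\le K|x|^q$, uniformly in $h$.
\item[(iii)] For $h=0$, an outcome at $(x,i)$ exists if and only if $\E|X(T)|^2<\infty$. It is then unique.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\pi^\circ$ be the restriction of $\pi$ to $\mathcal S\setminus\Sigma$. Then $\varrho(t)=\sum_{k\notin\Sigma,\,j\in\Sigma}(e^{t\pi^\circ})_{ik}\pi_{kj}$. The first nonzero Taylor coefficient comes from the shortest paths to $\Sigma$. It has order $d-1$ and is positive, which proves (i).

Given $\alpha$, equation \eqref{closed} has deterministic coefficients. Before $\tau$ their $L^2$ norms are bounded independently of $h$ and of the path. After $\tau>0$ they are bounded. This proves (ii).

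The state of any outcome solves \eqref{closed}, which gives uniqueness and necessity in (iii). Conversely, \eqref{back} and the Markov property give $\E\int_t^T|\Theta X|^2ds\le K\E|X(T)|^2$ for all $t>0$. Let $t\downarrow0$.
\end{proof}

\section{The CDREs near the critical horizon}
We begin with a variant of the comparison and continuation argument of \cite[Section 5]{WLZ}.

\begin{lemma}\label{order}
Let $G^-\le G\le G^+$ with $G^\pm\in\cO$. Then $T^*(G)\ge\min T^*(G^\pm)$, and $\Phi_\sigma(G^-)\le\Phi_\sigma(G)\le\Phi_\sigma(G^+)$ for $\sigma<\min T^*(G^\pm)$.
\end{lemma}
\begin{proof}
An order interval with endpoints in $\cO$ is a compact convex subset of $\cO$. Let $T^*$ attain its minimum $\sigma_0$ over $[G^-,G^+]$ at $G'$. For $\sigma<\sigma_0$, the map $\Phi_\sigma$ preserves order on this interval, by \eqref{deriv}. If $\sigma_0<\min T^*(G^\pm)$, then the orbit of $G'$ stays in the compact set $\bigcup_{\sigma\le\sigma_0}[\Phi_\sigma(G^-),\Phi_\sigma(G^+)]\subset\cO$. It therefore extends past $\sigma_0$, a contradiction.
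\end{proof}

The next result holds for all coefficients and all dimensions.

\begin{proposition}\label{generic}
For almost every $G\in\cO$ with $T=T^*(G)<\infty$,
$$\text{\rm(a) }P(t)=O(1/t);\qquad\text{\rm(b) }\int_0^Tt^2|\Xi(t)|\,dt<\infty;\qquad\text{\rm(c) }T^*(G+sI)>T\text{ for some }s\in\mathbb R.$$
\end{proposition}
\begin{proof}
These properties define a Borel set. By Fubini's theorem it suffices to prove them for almost every $s$ on each line $G_s=G+sI$. Put $\vartheta(s)=T^*(G_s)$. By Lemma \ref{order}, $\arctan\vartheta$ is quasi-concave. It is thus monotone on each side of some point, and so differentiable almost everywhere. Let $s_0$ be a point of differentiability with $\vartheta(s_0)<\infty$.

Fix $j$ and a unit vector $x$, and put $y(\sigma,s)=\ip{\Phi_\sigma(G_s)(j)x}{x}$. By Lemma \ref{sens}, for $s$ near $s_0$ and bounded $\sigma<\vartheta(s)$,
\begin{equation}\label{speed}
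\partial_sy\ge c(1+y^2).
\end{equation}
Take $\sigma=\vartheta(s_0)-t$ with $t$ small. By differentiability, $y(\sigma,\cdot)$ is defined for $|s-s_0|\le t/K$. A solution of \eqref{speed} that exists on this interval satisfies $|y(\sigma,s_0)|\le K/(ct)$, since otherwise it would blow up on one side of $s_0$. This proves (a).

For small $h>0$ we have $G_{s_0-Kh}\le\Phi_h(G_{s_0})\le G_{s_0+Kh}$. Lemma \ref{order} gives $\vartheta(s_0)-h\ge\min\vartheta(s_0\pm Kh)$. Hence $\vartheta'(s_0)\ne0$, which proves (c).

For fixed $\sigma$, the set $\{s:\vartheta(s)>\sigma\}$ is an interval on which $y$ increases. The integral of $\partial_s\arctan y$ over this interval is therefore less than $4$. Integrate over bounded ranges of $\sigma$ and use Tonelli's theorem. For almost every $s$ with $\vartheta(s)<\infty$ we obtain
$$\int_0^{\vartheta(s)}\frac{\partial_sy}{1+y^2}\,d\sigma<\infty .$$
Here $\partial_sy=\ip{\Xi(t,j)x}{x}$ with $t=\vartheta(s)-\sigma$, and $1+y^2\le K/t^2$ by (a). Since $\Xi\ge0$, letting $x$ run through a basis proves (b).
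\end{proof}

\begin{definition}
A regime $j$ is called
\begin{itemize}
\item \emph{ordinary} if $P(t,j)$ and $\Theta(t,j)$ are $O(\lg t)$;
\item a \emph{pole of rank} $r\geq1$ if, for matrices $\Gamma$ and $\Pi=\Pi^2$ of rank $r$ with the same kernel,
$$P(t,j)=\Gamma/t+O(\lg t),\qquad\hA(t,j)=\Pi/t+O(\lg t),\qquad\hC(t,j)=O(1);$$
\item a \emph{fold} if, for a matrix $P_0$, a matrix $\Pi=\Pi^2$ of rank one and a fixed sign,
$$P(t,j)=P_0+O(\sqrt t),\qquad\hA(t,j)=O(t^{-1/2}),\qquad\hC(t,j)=\pm\Pi/\sqrt{2t}+O(\lg t).$$
\end{itemize}
\end{definition}

Poles and folds belong to $\Sigma$, and ordinary regimes do not.

\begin{lemma}\label{pole}
Let $\Lambda$ be a constant matrix. Suppose that a matrix function on $(0,T]$ satisfies $\dot P=P\Lambda P+f$, with $f$ continuous and $|P|+|f|=O(1/t)$. Then $P=\Gamma/t+O(\lg t)$ for a matrix $\Gamma$ with $\Gamma\Lambda\Gamma=-\Gamma$.
\end{lemma}
\begin{proof}
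Let $\dot U=-\Lambda PU$, $U(T)=I$, and $V=PU$. Then $U$ is invertible, $\dot U=-\Lambda V$ and $\dot V=fU$. Fubini's theorem gives
$$|U(t)|\le K+K\int_t^T\frac{s-t}{s}|U(s)|\,ds ,$$
so $U$ is bounded. Consequently $V=O(\lg t)$ and $U=U_0+O(t\lg t)$. Let $E$ be the orthogonal projection onto $\ker U_0$. Then $\dot VE=O(\lg t)$, and hence
$$VE=V_0+O(t\lg t),\qquad UE/t=-\Lambda V_0+O(t\lg t),\qquad V_0=V_0E .$$
The matrix $V_0$ is injective on $\ker U_0$. Indeed, suppose $U_0\xi=V_0\xi=0$, and put $\mu(t)=\sup_{s\le t}|V(s)\xi|$. Then $|U(t)\xi|\le Kt\mu(t)$, and so $\mu(t)\le Kt\mu(t)$. Thus $U(t)\xi=0$ for small $t$, and $\xi=0$.

Put $\widetilde U=U(E/t+I-E)$ and $\widetilde U_0=U_0-\Lambda V_0$. Then
$$\widetilde U=\widetilde U_0+O(t\lg t),\qquad tP\widetilde U=V_0+O(t\lg t).$$
Suppose $\widetilde U_0\xi=0$. Since $tP$ is bounded, $V_0\xi=0$. This gives $E\xi=0$ and $U_0\xi=0$, so $\xi=0$. Thus $\widetilde U_0$ is invertible, and the expansion holds with $\Gamma=V_0\widetilde U_0^{-1}$. Integrating $\dot P=\Gamma\Lambda\Gamma/t^2+O(t^{-1}\lg t)$ gives $\Gamma=-\Gamma\Lambda\Gamma$.
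\end{proof}

\begin{lemma}\label{fold}
Suppose that $P(t,j)\to P_0$ as $t\downarrow0$, and that $\sum_k\pi_{jk}P(t,k)=O(\lg t)$. Suppose also that, when evaluated at $P_0$, the matrix $\cN$ of regime $j$ has a one-dimensional kernel spanned by a unit vector $e_0$, and $w_0:=\ip{\cL e_0}{D(j)e_0}\ne0$. Then $j$ is a fold.
\end{lemma}
\begin{proof}
We omit $j$. Near $P_0$, the matrix $\cN$ has a simple small eigenvalue $\nu$ with unit eigenvector $e$. Both are smooth functions of $P$, and $\cN^{-1}=ee^\top/\nu+O(1)$. Put $g=\cL e$ and $w=\ip g{De}$. Then
$$\dot P=gg^\top/\nu+O(\lg t),\qquad\dot\nu=\ip{\dot PDe}{De},\qquad\frac{d}{dt}\nu^2=2w^2+O(|\nu|\lg t).$$
Since $\nu(0+)=0$, we obtain first $\nu^2=O(t\lg t)$ and then $\nu^2\sim2w_0^2t$. Hence $P-P_0=O(\sqrt t)$. Substituting back gives $\nu^2=2w_0^2t\,(1+O(\sqrt t\lg t))$. As $\nu$ has constant sign near $t=0$,
$$\Theta=-eg^\top/\nu+O(1)=\pm\frac{e_0g_0^\top}{w_0\sqrt{2t}}+O(\lg t),$$
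where $g_0$ is the value of $g$ at $P_0$. The matrix $\Pi=De_0g_0^\top/w_0$ is idempotent and has rank one.
\end{proof}

\noindent{\bf Condition (S).} Exactly one regime $j^*$ is not ordinary, and it is either a pole of rank one or a fold.\smallskip

Now we state the main result of this section.

\begin{theorem}\label{class}
Suppose that $D(j)=0$ for all $j$, or that $n=1$. Then for almost every $G\in\cO$ with $T^*(G)<\infty$, either all regimes are ordinary or Condition (S) holds. If $D=0$, then (S) holds and $j^*$ is a pole.
\end{theorem}
\begin{proof}
We may assume (a) and (c) of Proposition \ref{generic}.

\emph{Step 1: regimes with $D(j)=0$.} Lemma \ref{pole} applies to $P(\cdot,j)$ with $\Lambda=BR^{-1}B^\top$, and $\Theta=-R^{-1}B^\top\Gamma/t+O(\lg t)$. The matrix $\Pi=-\Lambda\Gamma$ satisfies $\Pi^2=\Pi$ and $\Gamma\Pi=\Gamma$. So $j$ is a pole if $\Gamma\ne0$, and it is ordinary otherwise.

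If $D=0$ in all regimes, they cannot all be ordinary. Otherwise $\dot P=O(\lg^2t)$, so $P$ would have a limit in $\cO=\mathcal D$ and would extend past $t=0$.

\emph{Step 2: $n=1$ and $D(j)\neq0$.} After replacing $J$ by $-J$ and exchanging the players if necessary, (c) holds with $s>0$. By Lemma \ref{order}, $P(t)\le\overline P(t):=\Phi_{T-t}(G+sI)$, and $\overline P$ is continuous on $[0,T]$ with values in $\cO$.

Fix $j$ and write $P$ for the scalar $P(t,j)$. The determinant of $\cN=R+PD^\top D$ is affine in $P$. If it is constant, then $D\cN^{-1}D^\top=0$. The diagonal blocks of $\cN^{-1}$ are definite, so both $D_1$ and $D_2$ are nonzero. The constraints then bound $P$ on both sides. Since $\cN^{-1}$ is polynomial in $P$, the regime is ordinary.

Otherwise the determinant vanishes at some $P=b$, where $\cN$ has a null vector $e$ with $De=1$. The splitting $\mathbb Re\oplus\ker D$ makes $\cN$ block diagonal, and
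$$\cN^{-1}=\frac{ee^\top}{P-b}+N_0,\qquad N_0\text{ constant and symmetric},\quad DN_0=0 .$$
Let $w$ be the value of $\cL e$ at $P=b$, and let $\Lambda=BN_0B^\top$. Then
\begin{equation}\label{scalar}
\dot P=\Lambda P^2+\frac{w^2}{P-b}-\sum_k\pi_{jk}P(t,k)+O(1+|P|),\qquad\Theta=-\frac{we}{P-b}-PN_0B^\top+O(1).
\end{equation}
If $w=0$, or if $P<b$ and hence $P\le\overline P<b$, then $w/(P-b)$ is bounded. Lemma \ref{pole} applies, and $\hA=-\Lambda P+O(1)$, $\hC=O(1)$. So $j$ is ordinary or a pole.

In the remaining case $w\ne0$ and $b<P\le\overline P$, so $P$ is bounded. We now know that $P(t,k)=\Gamma_k/t+O(\lg t)$ in every regime. Moreover $\Gamma_k\le0$ by the upper bound, and $\Gamma_j=0$. Thus \eqref{scalar} becomes
$$\dot P=\frac{w^2}{P-b}+\frac1t\sum_{k\ne j}\pi_{jk}|\Gamma_k|+O(\lg t).$$
The first two terms are nonnegative and $P$ is bounded, so both are integrable. Hence the second term vanishes and $P$ has a limit. If the limit exceeds $b$, the regime is ordinary. If it equals $b$, the regime is a fold by Lemma \ref{fold}.

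\emph{Step 3: simultaneous singularities form a null set.} Let $r$ be the sum of the ranks of the poles, and let $f$ be the number of folds. Thus $f=0$ unless $n=1$. On symmetric matrices, the map $H\mapsto H\hA+\hA^\top H$ has trace $(n+1)\operatorname{tr}\hA$. By \eqref{dF} and Liouville's formula,
\begin{equation}\label{jac}
\det d\Phi_{T-t}(G)=\exp\int_t^T\operatorname{tr}dF(P(s))\,ds\ge c\,t^{-(n+1)r-f/2}.
\end{equation}
Let $\mathcal E$ be a set of weights $G$ for which each regime has a prescribed type and rank. Suppose also that $T^*$, $1/T^*$, $1/c$, the residues $|\Gamma|$ and all implied constants are bounded on $\mathcal E$. Countably many such sets cover the weights under consideration.

For small $\varepsilon$, split $\mathcal E$ into at most $K/\varepsilon$ sets $\mathcal E_k$ on which $T^*(G)-k\varepsilon\in[\varepsilon,2\varepsilon)$. The diffeomorphism $\Phi_{k\varepsilon}$ maps $\mathcal E_k$ into a set $\mathcal A_\varepsilon$ that does not depend on $k$ and is a product over the regimes.
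\begin{itemize}
\item An ordinary regime contributes a ball of radius $K\lg\varepsilon$.
\item A fold contributes an interval of length $K\sqrt\varepsilon$ around its point $b$, which does not depend on $G$.
\item A pole of rank $r_j$ contributes the $K\lg\varepsilon$-neighbourhood of the symmetric matrices of rank at most $r_j$ and norm at most $K/\varepsilon$. These matrices have the form $\varepsilon^{-1}\sum_{l\le r_j}\pm v_lv_l^\top$ with bounded $v_l\in\mathbb R^n$, so $K\varepsilon^{-nr_j}$ unit balls cover them.
\end{itemize}
Hence $\mathcal A_\varepsilon$ has volume at most $K\varepsilon^{-nr+f/2}(\lg\varepsilon)^{\dim\mathcal D}$. By \eqref{jac} and a change of variables, the outer measure of $\mathcal E$ is at most
$$K\varepsilon^{-1}\,\varepsilon^{(n+1)r+f/2}\,\varepsilon^{-nr+f/2}(\lg\varepsilon)^{\dim\mathcal D}=K\varepsilon^{r+f-1}(\lg\varepsilon)^{\dim\mathcal D}.$$
If $r+f\ge2$, this tends to zero with $\varepsilon$.
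\end{proof}

\begin{remark}\label{limits}\rm
For arbitrary $n$ and $D$, Condition (S) holds whenever $P(0+)$ exists, one regime satisfies the hypotheses of Lemma \ref{fold}, and $\cN(P(0+),j)$ is invertible in the other regimes.

Under (S) with a fold, $\dot P(t,i)=O(\lg^2t)$ for $i\neq j^*$, so $P(0+)$ exists. Under (S) with a pole, $\dot P(t,i)=-\pi_{ij^*}\Gamma/t+O(\lg^2t)$ for $i\ne j^*$. Hence $P(t,i)-\pi_{ij^*}\Gamma\log(1/t)$ has a finite limit. In particular, $P(0+,i)$ exists when $d(i)\ge2$.
\end{remark}

\section{The tail of the equilibrium state}
Throughout this section Condition (S) holds. Write $\Pi=v\ell^\top$ with $\ip\ell v=1$, and put
$$\varphi(z)=z\quad\text{for a pole},\qquad\varphi(z)=\tfrac14z(z-1)\quad\text{for a fold}.$$
We consider complex $z$ whose real part $p$ satisfies $p>0$ for a pole and $p\ge2$ for a fold. For the solution of \eqref{closed}, define
$$m_z(t,x)=\E\big[|X(T)|^z\ \big|\ X(t)=x,\ \alpha(t)=j^*\big],\qquad t\in(0,T],$$
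with $0^z=0$. This function is holomorphic in $z$. All estimates below are locally uniform in $z$.

\begin{lemma}\label{scale}
Let $\theta=\min(p,1)$ and $\delta=\theta^2/(4p)$. For $t\le T/2$ and $\lambda\in(1,2]$,
\begin{gather}
c\,t^{-\varphi(p)}\le m_p(t,v)\le K\,t^{-\varphi(p)},\label{two}\\
m_z(t,x)=|\ip\ell x|^z\,m_z(t,v)+O(t^{\delta-\varphi(p)})|x|^p,\label{proj}\\
m_z(t,v)=\lambda^{\varphi(z)}m_z(\lambda t,v)+O(t^{\delta-\varphi(p)}).\label{renew}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: upper bounds.} Use the Euclidean norm $\|x\|^2=|\Pi x|^2+|x-\Pi x|^2$, for which $\Pi$ is an orthogonal projection. Put $\rho=|\Pi X|^2/\|X\|^2\in[0,1]$. Up to an error $O(s^{-3/4})$, the drift of $\|X(s)\|^p$ divided by $\|X(s)\|^p$ equals
$$0\ \text{ (ordinary regime)},\qquad\frac{p\rho}s\ \text{ (pole)},\qquad\frac p{4s}\big(\rho+(p-2)\rho^2\big)\ \text{ (fold)}.$$
Each of these is at most $\varphi(p)/s$. Therefore, starting from $x$ at time $t$,
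\begin{equation}\label{upper}
\E\big[|X(s)|^p\mid\alpha\big]\le K(s/t)^{\varphi(p)}|x|^p,\qquad t\le s\le T .
\end{equation}
This gives the upper bound in \eqref{two}. For vectors $a,a'$ we have $\big||a|^z-|a'|^z\big|\le K|a-a'|^\theta(|a|+|a'|)^{p-\theta}$. By linearity of \eqref{closed} and H\"older's inequality,
\begin{equation}\label{holder}
|m_z(t,x)-m_z(t,x')|\le K\,m_p(t,x-x')^{\theta/p}\big[t^{-\varphi(p)}(|x|+|x'|)^p\big]^{1-\theta/p}.
\end{equation}

\emph{Step 2: scaling.} The chain jumps during $[t,\lambda t]$ with probability $O(t)$. By \eqref{upper}, this event contributes $O(t^{1-\varphi(p)})|x|^p$ to $m_z(t,x)$. On the complementary event, compare $X$ with the solution $\overline X$, started from $x$ at time $t$, of
$$d\overline X=\Pi\overline X\,ds/s\quad\text{(pole)},\qquad d\overline X=\pm\Pi\overline X\,dW/\sqrt{2s}\quad\text{(fold)}.$$
Explicitly, $\overline X(\lambda t)=x-\Pi x+\xi\Pi x$. For a pole, $\xi=\lambda$. For a fold, $\log\xi$ is Gaussian with mean $-\frac14\log\lambda$ and variance $\frac12\log\lambda$. In both cases $\E\xi^z=\lambda^{\varphi(z)}$.

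The integral $\int_t^{\lambda t}(|\hA|+|\hC|^2)ds$ is bounded. The drift coefficients of the two equations differ by $O(s^{-1/2})$, and the diffusion coefficients by $O(\lg s)$. The standard stability estimate gives $X(\lambda t)-\overline X(\lambda t)=O(t^{1/4})|x|$ in every $L^q$. By the Markov property, \eqref{upper} and \eqref{holder},
\begin{equation}\label{step}
m_z(t,x)=\E\,m_z(\lambda t,\,x-\Pi x+\xi\Pi x)+O(t^{\theta/4-\varphi(p)})|x|^p .
\end{equation}
Taking $x=v$ and using homogeneity proves \eqref{renew}.

For $x\in\ker\Pi$, take $z=p$ and $\lambda=2$ in \eqref{step}, and sum over dyadic scales. Since $\theta/4<\varphi(p)$, we get $m_p(t,x)=O(t^{\theta/4-\varphi(p)})|x|^p$. Now \eqref{holder}, with $x'=\Pi x=\ip\ell xv$, proves \eqref{proj}.

\emph{Step 3: the lower bound.} The chain stays at $j^*$ on $[t,T]$ with probability bounded below, so we may condition on this event. Let $p\ge2$, $X(t)=v$ and $y=\ip\ell X$. Since $\ell^\top\Pi=\ell^\top$, It\^o's formula gives
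$$\frac d{ds}\E|y|^p\ge\frac{\varphi(p)}s\E|y|^p-Ks^{-3/4}\E|X|^p .$$
With \eqref{upper}, this yields $(t/s)^{\varphi(p)}\E|y(s)|^p\ge1-Ks^{1/4}$. Fix $s_0>0$ for which the right side is at least $1/2$. The coefficients are bounded on $[s_0,T]$, so $\E|X(T)|^p\ge c\,\E|X(s_0)|^p$. This proves the lower bound for $t\le s_0$, and it is immediate for $t\geq s_0$.

For a pole and $p<2$, H\"older's inequality bounds $m_2$ by a weighted geometric mean of $m_p$ and $m_4$. The claim then follows from $m_2\ge ct^{-2}$ and $m_4\le Kt^{-4}$.
\end{proof}

\begin{theorem}\label{tail}
Let Condition (S) hold, let $d=d(i)\ge1$, and let $p^*$ be the positive root of $\varphi(p)=d$. That is,
$$p^*=d\quad\text{for a pole},\qquad p^*=\frac{1+\sqrt{1+16d}}2\quad\text{for a fold}.$$
There is $c_i>0$ such that, whenever $\ip\ell x\ne0$, the solution of \eqref{closed} started from $(x,i)$ at time $0$ satisfies
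$$\lim_{a\to\infty}a^{p^*}\,\mathbb P(|X(T)|>a)=c_i\,|\ip\ell x|^{p^*}.$$
\end{theorem}
\begin{proof}
For a fold $p^*>2$, so Lemma \ref{scale} applies near $p^*$ in both cases. Call a function \emph{regular} if it extends holomorphically to a strip $|\operatorname{Re}z-p^*|<\eta$. An integral $\int_0^Tt^{d-1}g_z(t)dt$ is regular if $g_z$ is holomorphic in $z$ and is $O(t^{\delta-\varphi(p)})$.

Let $\tau$ be the hitting time of $j^*$. For $p<p^*$ close to $p^*$, the strong Markov property gives
$$\E|X(T)|^z=\E\big[|X(T)|^z;\tau\ge T\big]+\E\big[m_z(\tau,X(\tau));\tau<T\big].$$
The first term is regular by Lemma \ref{hit}(ii). Before $\tau$ the coefficients are $O(\lg t)$. Hence, given $\alpha$, we have $X(\tau)-x=O(\tau^{1/4})$ in every $L^q$. By \eqref{holder}, \eqref{proj} and Lemma \ref{hit}(i),
\begin{equation}\label{mellin}
\E|X(T)|^z=\kappa\,|\ip\ell x|^z\,\Psi(z)+\text{regular},\qquad\Psi(z)=\int_0^Tt^{d-1}m_z(t,v)\,dt .
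\end{equation}
Multiply \eqref{renew} by $t^{d-1}$ and integrate over $(0,T/2)$. It follows that
$$\big(1-\lambda^{\varphi(z)-d}\big)\Psi(z)\quad\text{is regular for every }\lambda\in(1,2].$$
On the line $\operatorname{Re}z=p^*$, the function $\varphi(z)-d$ vanishes only at $p^*$, and this zero is simple. At any other point of the line we can choose $\lambda$ so that the factor is nonzero. Thus $\Psi$ continues analytically across the line, except for at most a simple pole at $p^*$. By \eqref{two} and Fatou's lemma, $\Psi(p)\to\infty$ as $p\uparrow p^*$, so the pole is present. We conclude that
$$\E|X(T)|^z-\frac{\gamma}{p^*-z},\qquad\gamma=\kappa c_0|\ip\ell x|^{p^*},$$
is holomorphic near the line, for some $c_0>0$ independent of $x$.

We use the Wiener--Ikehara theorem \cite[Chapter III]{Korevaar} in the following form. Let $\mu$ be nondecreasing, and suppose that $\int_0^\infty e^{-\zeta s}d\mu(s)$ converges for $\operatorname{Re}\zeta>1$. If its difference from $\gamma/(\zeta-1)$ extends continuously to $\operatorname{Re}\zeta\ge1$, then $\mu(s)\sim\gamma e^s$.

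Take $\mu(s)=\E[|X(T)|^{p^*+1};\,1<|X(T)|\le e^s]$. Near $\operatorname{Re}\zeta=1$, its transform differs from $\E|X(T)|^{p^*+1-\zeta}$ by a holomorphic function, so the theorem applies. Integration by parts gives
$$\mathbb P(|X(T)|>a)=\int_{(\log a,\infty)}e^{-(p^*+1)s}d\mu(s)\sim\frac\gamma{p^*}\,a^{-p^*}.\qedhere$$
\end{proof}

The same estimates describe the approach to the critical horizon.

\begin{corollary}
Let (S) hold and $\ip\ell x\ne0$. Let $u^h$ be the equilibrium control at $(x,i)$ for the horizon $T-h$. As $h\downarrow0$, the quantity $1+\E\int|u^h|^2dt$ is bounded above and below by positive multiples of
$$\begin{array}{c|cccc}&d(i)=0&d(i)=1&d(i)=2&d(i)\ge3\\\hline
\text{pole}&h^{-2}&h^{-1}&\log(1/h)&1\\
\text{fold}&h^{-1/2}&1&1&1\end{array}$$
\end{corollary}
\begin{proof}
By \eqref{back} and the standard estimate for \eqref{state}, this quantity is comparable to $\E|X(T)|^2$ for the closed-loop system started at time $h$. By \eqref{two} and \eqref{proj}, $m_2(t,x)$ is comparable to $t^{-\varphi(2)}$ for small $t$. This settles $d=0$. For $d\ge1$, condition on $\tau$ as in the preceding proof. Then $\E|X(T)|^2$ is comparable to $1+\int_h^{t_0}(t-h)^{d-1}t^{-\varphi(2)}dt$ for a small fixed $t_0$.
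\end{proof}

\section{Open-loop and closed-loop solvabilities at the critical horizon}
The following verification lemma requires no integrability of $P$ near $t=0$.

\begin{lemma}\label{verify}
\begin{itemize}
\item[(i)] Every open-loop saddle point at $(x,i)$ is an outcome.
\item[(ii)] Suppose that $P(0+,i)$ exists and that $\widehat u$ is an outcome at $(x,i)$. Then the equilibrium survives at $(x,i)$, and $J(x,i;\widehat u)=\ip{P(0+,i)x}x$. If (CC) holds, then $\widehat u$ is an open-loop saddle point.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A saddle point $u$ is stationary: $\E\mathcal B=0$ for every $u'$ whose state $X'$ starts from $0$. Take $u'=0$ on $[0,t]$, and $u'=\Theta X'+\cN(u-\Theta X)$ on $(t,T]$. Then \eqref{square} gives $u=\Theta X$ on $(t,T]$. This holds for every $t>0$.

(ii) Let $t\downarrow0$ along a sequence in \eqref{square}. The left side converges almost surely to $\E\mathcal B$, by backward martingale convergence and the triviality of $\mathcal F_{0+}$. Almost surely, $\alpha(t)=i$ for small $t$. So the first two terms on the right converge to $\ip{P(0+,i)X(0)}{X'(0)}$.

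Take $u'=u$ and $X'=X$. The last term in \eqref{square} vanishes if $u=\widehat u$. It is nonpositive if $u_1=\Theta_1X$, because $\cN_{22}<0$. It is nonnegative if $u_2=\Theta_2X$, because $\cN_{11}>0$. This proves survival and the formula for the value.

Finally, take $u=\widehat u$, any $u'$, and $X'(0)=0$. Then $\E\mathcal B=0$, so $\widehat u$ is stationary. Under (CC), a stationary control is a saddle point.
\end{proof}

\begin{theorem}\label{three}
Let $n$ and the coefficients $A,B,C,D,Q,S,R,\pi$ be arbitrary. For almost every $G\in\cO$ with $T=T^*(G)<\infty$, the equilibrium survives at every $(x,i)$ with $d(i)\ge3$, with value $\ip{P(0+,i)x}x$. If (CC) also holds, its outcome is the unique open-loop saddle point at $(x,i)$.
\end{theorem}
\begin{proof}
Assume (b) of Proposition \ref{generic}, and start \eqref{closed} from $(x,i)$ at time $h\in[0,T)$. On $\{\tau<T\}$ we have $\E[|X(T)|^2\mid\mathcal F_\tau]=\ip{\Xi(\tau,\alpha(\tau))X(\tau)}{X(\tau)}$. Since $d(i)\ge3$, Lemma \ref{hit} gives
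$$\E|X(T)|^2\le K|x|^2\Big(1+\int_h^T(t-h)^2|\Xi(t)|\,dt\Big)\le K|x|^2,$$
uniformly in $h$. For $h=0$, this and Lemma \ref{hit}(iii) provide a unique outcome. For $h>0$, it shows that $\Xi(h,i)$ is bounded.

The CDREs are autonomous, so $\dot P(t)=-d\Phi_{T-t}(G)[F(G)]$. By \eqref{deriv}, $-K\Xi\le\dot P\le K\Xi$. Hence $P(\cdot,i)$ is Lipschitz and $P(0+,i)$ exists. Lemma \ref{verify} completes the proof.
\end{proof}

Under Condition (S) the threshold is known exactly.

\begin{theorem}\label{exact}
Let (S) hold and $\ip\ell x\ne0$. The equilibrium survives at $(x,i)$ if and only if
\begin{equation}\label{thr}
d(i)\ge3\quad\text{for a pole},\qquad d(i)\ge1\quad\text{for a fold}.
\end{equation}
If \eqref{thr} fails, there is no open-loop saddle point at $(x,i)$. If \eqref{thr} and (CC) hold, there is exactly one.
\end{theorem}
\begin{proof}
Let $d(i)=0$. The state of an outcome would be continuous with $\Pi X(0)\ne0$, and $\alpha(t)=j^*$ for small $t$. Then $|\hA X|+|\hC X|\ge c/\sqrt t$ near $0$ for a random $c>0$, so $\Theta X$ is not square integrable. Thus there is no outcome.

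Let $d(i)\ge1$. By Lemma \ref{hit}(iii) and Theorem \ref{tail}, an outcome exists exactly when $p^*>2$, which is \eqref{thr}. In that case $P(0+,i)$ exists by Remark \ref{limits}. Now apply Lemma \ref{verify}.
\end{proof}

\begin{corollary}\label{one}
Let $m_2=0$, let (S) hold, and let $\ip\ell x\ne0$. The control problem at the critical horizon behaves as follows.
$$\begin{array}{c|ccc}
&\inf J=-\infty&\inf J\text{ finite, not attained}&\text{unique optimal control}\\\hline
\text{pole}&d(i)\le1&d(i)=2&d(i)\ge3\\
\text{fold}&\text{never}&d(i)=0&d(i)\ge1\end{array}$$
\end{corollary}
\begin{proof}
By \eqref{square}, $J(0,i;u)\ge0$ for every $u$ that vanishes near $t=0$. Such controls are dense, so (CC) holds, and Theorem \ref{exact} decides attainment.

If $P(0+,i)$ exists, the argument of Lemma \ref{verify}(ii) gives $J(x,i;u)\ge\ip{P(0+,i)x}x$ for all $u$. By Remark \ref{limits}, this covers every case except a pole with $d(i)\le1$.

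In that case, comparison with the zero control shows $P\le KI$. Hence $\Gamma\le0$ and $\ip{\Gamma x}x<0$. Use the control that is zero on $[0,h]$ and equals $\Theta X$ afterwards. Its cost is $o(1)+\E\ip{P(h,\alpha(h))X^0(h)}{X^0(h)}$, where $X^0$ is the uncontrolled state. The random variable under the expectation is at most $K\sup|X^0|^2$. By the expansions of $P(h,i)$, it tends to $-\infty$ almost surely. Fatou's lemma gives $\inf J=-\infty$.
\end{proof}

\section{Examples}
Let $\mathcal S=\{0,\dots,L-1\}$ with $L\ge4$, and let the chain jump from $j$ to $j-1$ modulo $L$ at rate one. Take $n=m_1=m_2=1$, $A=C=Q=0$, $S=0$ and $R=\operatorname{diag}(1,-1)$. Let $B(0)=(1,\beta)$ with $0\le\beta<1$, and let $B(j)=D(j)=0$ for $j\ne0$. Put $q_j(\sigma)=-\Phi_\sigma(G)(j)$, so that $q_j'=q_{j-1}-q_j$ for $j\ne0$. In both examples $G\le0$, and hence $q\ge0$. We shall find $\Sigma=\{0\}$, so that $d(i)=i$.

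\medskip\noindent{\bf Example 1 (a pole).} Let $D(0)=0$, $k=1-\beta^2$ and $G(0)<-1/k$. Then
$$q_0'=kq_0^2+q_{L-1}-q_0\ge q_0(kq_0-1)\geq c\,q_0^2 .$$
Hence $T^*<\infty$ and $P(t,0)=O(1/t)$. The other components solve a linear system driven by $q_0$, so they are $O(\lg t)$. By Step 1 in the proof of Theorem \ref{class}, Condition (S) holds with a pole at regime $0$.

For $x\ne0$ and $i\ge1$, the terminal state therefore has Pareto exponent $i$. The equilibrium survives from regime $3$ but not from regime $2$. These weights $G$ form a set of positive measure, so Theorem \ref{three} is sharp.

Now take $\beta=0$. The functional is that of a control problem for Player 1, minus $\E\int|u_2|^2dt$. By Corollary \ref{one}, the lower and upper values at $(x,2)$ are finite and equal, yet there is no open-loop saddle point for $x\ne0$. The state equation has no Brownian term, so the failure of the equivalence in \cite{PZhang} is caused by switching alone.

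\medskip\noindent{\bf Example 2 (a fold).} Let $D(0)=(1,0)$ and $-1<G(0)<-2/3$. As long as $q_0<1$,
$$q_0'=\frac{q_0^2}{1-q_0}-\beta^2q_0^2+q_{L-1}-q_0\ge\frac{q_0(q_0^2+q_0-1)}{1-q_0}\ge c .$$
So $q_0$ increases to $1$ in finite time, and the other components converge. Lemma \ref{fold} applies with $e_0=(1,0)^\top$ and $w_0=-1$, and Condition (S) holds with a fold at regime $0$. For $x\ne0$, the equilibrium survives from every regime except $0$. The Pareto exponents from regimes $1$, $2$ and $3$ are
$$\frac{1+\sqrt{17}}2,\qquad\frac{1+\sqrt{33}}2,\qquad4 .$$

\end{document}
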